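\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{A short proof of the thresholds and configurational entropy
of random $p$-XOR-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give an elementary proof of the phase diagram found by Franz, Leone,
Ricci-Tersenghi and Zecchina for the $p$-spin model with Poisson
connectivities (random $p$-XOR-SAT), for every $p\ge3$ and away from the two
critical points. The satisfiability threshold $\gamma_s$ follows from one
estimate, which trades an interaction for pinned spins. Below $\gamma_s$, one
first moment count of connected spin flips then gives the clustering threshold
$\gamma_d$ and the configurational entropy. It also shows that, with $N$ spins,
clusters are connected by steps of $O(\ln N)$ flips and lie at mutual distance
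of order $N$. For $p=3$, $\gamma_d\simeq0.818$ and $\gamma_s\simeq0.918$. These
results are known. The proof needs no second moment optimization and no theorem
on the 2-core.
\end{abstract}

\maketitle

As constraints are added to a random combinatorial problem, its solutions are
expected first to split into distant clusters and then to disappear. Random
linear equations modulo two are the basic example in which both transitions can
be located exactly. They also describe the unfrustrated ground states of a
diluted spin glass, so that they offer a direct test of the replica method.

Building on Ref.~\cite{RWZ}, Franz, Leone, Ricci-Tersenghi and
Zecchina~\cite{FLRZ} used replicas to compute the two critical points and the
configurational entropy, that is, the growth rate of the number of clusters.
Their formulas were soon recovered by leaf removal, which reduces the system to
its 2-core~\cite{LEAF}.

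The satisfiability threshold was proved by Dubois and Mandler~\cite{DM} for
$p=3$, and in Refs.~\cite{DGM,PS} for all $p\ge3$, by a delicate second moment
computation on the core. Ayre, Coja-Oghlan, Gao and M\"uller~\cite{ACGM}
replaced that computation by the Aizenman--Sims--Starr scheme. The simplest
proof we know is that of Coja-Oghlan, Kang, Krieg and Rolvien~\cite{CKKR}. It
combines a pinning lemma, the statistics of warning propagation messages, a
count of fixed points and of their extensions, and a separate interpolation for
the unsatisfiable side. The geometry of the clusters was established by
Achlioptas and Molloy~\cite{AM} and by Ibrahimi, Kanoria, Kraning and
Montanari~\cite{IKKM}. There separation and internal connectivity require
distinct arguments, the latter following leaf removal through an unbounded
number of rounds.

In this Letter we derive both thresholds and the entropy from two short lemmas.
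The first feeds an interpolation of Franz--Leone type~\cite{FL}, whose path is
chosen adaptively. The adaptive choice, and the remark that neighbouring paths
move apart, are due to Barbier and Macris~\cite{BM}. Barbier, Chan and
Macris~\cite{BCM} applied the method to sparse parity checks seen through an
erasure channel, and their theorem amounts to Eq.~(\ref{rank}) below with error
$o(N)$. Pinning spins in order to remove correlations is also an established
idea~\cite{PIN}. Our simplification is that all the errors are controlled, in a
few lines, by the increment of one bounded monotone function. This replaces the
overlap concentration estimates of Ref.~\cite{BCM}.

For the clusters we stop leaf removal after a bounded number of rounds, as in
the first step of Ref.~\cite{AM}. The second lemma is a weight enumerator bound
of the kind used in coding theory~\cite{CODES}, restricted to \emph{connected}
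solutions. With this restriction a single inequality gives separation,
connectivity and entropy, and the later rounds never have to be studied.

Reference~\cite{FLRZ} states no formal theorem, and we take the phase diagram
just described as its main result. Its replica values for ground state energies
at fixed connectivity, and its variational bounds for 3-SAT and Bicoloring, are
not treated here.

\medskip
The model has $N$ Ising spins and $M$ plaquettes, with Hamiltonian
\begin{equation}
H=-\sum_{a=1}^{M}J_a\,S_{i(a,1)}\cdots S_{i(a,p)} .
\end{equation}
Here $p\ge3$ is fixed and $M/N\to\gamma>0$. The couplings $J_a=\pm1$ and the
sites $i(a,j)$ that fill the $pM$ \emph{slots} are independent and uniform.
With $S_i=(-1)^{u_i}$, satisfying all the plaquettes means solving $Au=b$ over
$\F_2$. The vector $b$ is uniform, and each row of $A$ is a sum of $p$
independent uniform unit vectors.

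We write w.h.p.\ for ``with probability tending to one as $N\to\infty$''. With
probability bounded away from zero no plaquette repeats a site and no two
plaquettes coincide, so the theorem below holds for uniform simple hypergraphs
too. By conditioning on $M$, it also holds when plaquettes are included
independently, with mean number asymptotic to $\gamma N$.

Join two solutions if they differ in at most $s$ spins. The components of this
graph are the \emph{$s$-clusters}, and $\mathcal N_s$ denotes their number. Put
$\phi(x)=x+(1-x)\ln(1-x)$, with $\phi(1)=1$, and
\begin{equation}
\gamma_d=\min_{0<x<1}\frac{-\ln(1-x)}{p\,x^{p-1}},\qquad
\gamma_s=\min_{0<x\le1}\frac{\phi(x)}{x^p}.
\label{crit}
\end{equation}
Let $r$ be the largest root in $[0,1]$ of $1-r=\exp(-p\gamma r^{p-1})$, and let
\begin{equation}
\Sigma(\gamma)=\ln2\,\bigl[r-p\gamma r^{p-1}(1-r)-\gamma r^p\bigr].
\end{equation}

\medskip\noindent\textbf{Theorem.} \emph{Let $p\ge3$ and $M/N\to\gamma>0$.}

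\emph{(a) If $\gamma<\gamma_s$, then w.h.p.\ the rows of $A$ are linearly
independent, so there are exactly $2^{N-M}$ solutions. If $\gamma>\gamma_s$,
then w.h.p.\ there is no solution.}

\emph{If $\gamma<\gamma_s$ and $\gamma\ne\gamma_d$, there are moreover
$C,\delta>0$, depending only on $p$ and $\gamma$, such that:}

\emph{(b) W.h.p.\ the $s$-clusters are the same for all
$C\ln N\le s\le\delta N$. For $\gamma<\gamma_d$ there is w.h.p.\ only one.}

\emph{(c) For every sequence $s\to\infty$ with $s\le\delta N$, we have
$N^{-1}\ln\mathcal N_s\to\Sigma(\gamma)$ in probability.}
\medskip

The constants (\ref{crit}) are those of Ref.~\cite{FLRZ}, where they appear as
the points at which $\Sigma$ jumps and vanishes. To see this, note that
$\psi(x)=\phi'(x)/(px^{p-1})=p^{-1}\sum_{j\ge1}x^{j+1-p}/j$ is strictly convex
on $(0,1)$ and diverges at both ends. Its minimum is $\gamma_d$, and the nonzero
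roots of the equation for $r$ are the solutions of $\psi=\gamma$. So
$r=\Sigma=0$ for $\gamma<\gamma_d$. For $\gamma>\gamma_d$ we have $r>0$ and
$\psi'(r)>0$. With $\mu=p\gamma r^{p-1}=-\ln(1-r)$, the last inequality reads
\begin{equation}
\lambda:=(p-1)\,\mu e^{-\mu}/r<1 .
\label{stable}
\end{equation}
Integrating $\phi'(x)\ge p\gamma_dx^{p-1}$, which is strict at all points but
one, gives $\gamma_s>\gamma_d$. Finally $\Sigma/\ln2=\phi(r)-\gamma r^p$, and for
$\gamma>\gamma_d$ the point $r$ is the only local minimum of
$\phi(x)-\gamma x^p$ in $(0,1]$. Hence $\Sigma$ is positive on
$(\gamma_d,\gamma_s)$, zero at $\gamma_s$ and negative beyond.

\medskip
We begin with the satisfiability threshold. Take an infinite sequence of
independent random rows. Independently, let uniform unit vectors, called
\emph{pins}, arrive at the times of a Poisson process of rate one. Let $W(m,t)$
be the span of the first $m$ rows and of the pins that have arrived by time $t$.
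Let $D(m,t)$ be the number of these vectors minus $\dim W(m,t)$, and let
$\alpha(m,t)$ be the fraction of the $N$ unit vectors that lie in $W(m,t)$. Put
\[
F_m(t)=\E D(m,t),\qquad x_m(t)=\E\,\alpha(m,t).
\]
We want $F_M(0)=M-\E\,\mathrm{rank}\,A$.

A new vector raises $D$ by one if it lies in the current span, and leaves $D$
unchanged otherwise. Therefore $F_m'=x_m$, a nondecreasing function with values
in $[0,1]$. Without rows, $\dim W$ is the number of distinct pins, so
\begin{equation}
F_0(t)=t-N(1-e^{-t/N})=\max_{0\le z\le1}\,[\,tz-N\phi(z)\,].
\label{free}
\end{equation}
By the Efron--Stein inequality~\cite{ES}, a function of $n$ independent
variables has variance at most $n$ if changing one variable changes it by at
most one. This applies to $D$ given the number of pins. Its conditional mean is
a 1-Lipschitz function of that number, so
\begin{equation}
\mathrm{Var}\,D(m,t)\le m+2t .
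\label{var}
\end{equation}
Set $T=N^{2/3}$ and $\epsilon_m(t)=x_m(t+T)-x_m(t)+N^{-1/6}$. A row can be
traded for pins as follows.

\medskip\noindent\textbf{Lemma 1.} \emph{Uniformly for $m,t=O(N)$ and
$0\le c\le p$, with $x=x_m(t)$ and $\epsilon=\epsilon_m(t)$,}
\begin{equation}
F_{m+1}(t)=F_m(t+c)+x^p-cx+O(\epsilon).
\label{trade}
\end{equation}

\noindent\emph{Proof.} Write $W=W(m,t)$ and $\alpha=\alpha(m,t)$. Since
$F_m'=x_m$ is monotone, $F_m(t+c)-F_m(t)=cx+O(\epsilon)$. Also,
$F_{m+1}(t)-F_m(t)$ is the probability that $v_1+\dots+v_p\in W$, where the
$v_j$ are fresh uniform unit vectors. We must show that this probability is
$x^p+O(\epsilon)$.

If the sum lies in $W$ but $v_j$ does not, then $v_j$ enters the span when the
other $p-1$ vectors are added to $W$. We may take those vectors to be the next
$p-1$ pins. They arrive by time $t+T$ except with probability at most $p/T$. So
this event has probability at most $x_m(t+T)-x+p/T$ for each $j$. The required
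probability is thus $\E\alpha^p+O(\epsilon)$, the main term coming from the case
where all the $v_j$ lie in $W$.

Now let $\Delta=D(m,t+T)-D(m,t)$. Every new pin that lies in $W$ contributes one
to $\Delta$, so $T\alpha\le\E[\Delta\mid W]$. On the other hand
$\E\Delta\le Tx_m(t+T)$. By (\ref{var}),
\[
\E(\alpha-x)_+\le x_m(t+T)-x+T^{-1}\E|\Delta-\E\Delta|=O(\epsilon).
\]
Since $x^p\le\E\alpha^p\le x^p+p\,\E(\alpha-x)_+$, the lemma follows.
\hfill$\square$\medskip

We now trade away all the rows. Given nondecreasing functions
$c_m:[0,\infty)\to[0,p]$ and a starting time $t_M$, define a path by
\[
t_m=t_{m+1}+c_m(t_{m+1}),\qquad m=M-1,\dots,0 .
\]
Consider the $\lceil N^{1/6}\rceil$ paths that start at $0,T,2T,\dots$. As $c_m$
is nondecreasing, they stay at least $T$ apart. For each $m$, the increments
$x_m(t_{m+1}+T)-x_m(t_{m+1})$ of the different paths therefore add up to at most
one. Hence some path has $\sum_m\epsilon_m(t_{m+1})=O(N^{5/6})$.

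Sum (\ref{trade}) along this path, writing $x_m,c_m$ for the values at
$t_{m+1}$. Since $F_M$ and $F_0$ are 1-Lipschitz, removing the initial shift
$t_M\le N^{5/6}$ costs $O(N^{5/6})$. With (\ref{free}) we obtain
\begin{equation}
F_M(0)=\max_{0\le z\le1}\Bigl\{\sum_{m=0}^{M-1}
\bigl[x_m^p+c_m(z-x_m)\bigr]-N\phi(z)\Bigr\}+O(N^{5/6}).
\end{equation}
Choose first $c_m(t)=p\,x_m(t)^{p-1}$. Each square bracket is then a tangent to
the convex function $z^p$, so it is at most $z^p$. Choose next the constant
$c_m=pz_0^{p-1}$, for any $z_0\in[0,1]$. By the same convexity each bracket is at
least $z_0^p$ at $z=z_0$. The two bounds match:
\begin{equation}
F_M(0)=\max_{0\le z\le1}\,[\,Mz^p-N\phi(z)\,]+O(N^{5/6}).
\label{rank}
\end{equation}

For $\gamma>\gamma_s$ the maximum is of order $N$. By (\ref{var}), so is
$D(M,0)$ w.h.p. Given $A$, the system is solvable with probability
$2^{-D(M,0)}$, so w.h.p.\ it has no solution.

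For $\gamma<\gamma_s$, apply (\ref{rank}) with $M'=\lfloor\gamma_sN\rfloor$ rows,
for which the maximum is zero. Let $q_m$ be the probability that row $m$ lies in
the span of the earlier rows. It is nondecreasing in $m$, so
$(M'-M)q_M\le F_{M'}(0)=O(N^{5/6})$. By symmetry, the expected number of rows of
$A$ that lie in the span of the others is $Mq_M=O(N^{5/6})$. Thus w.h.p.\ no set
of more than $N^{6/7}$ rows sums to zero. Smaller sets are excluded by the usual
union bound. If $j$ rows sum to zero, their $pj$ slots can be matched in pairs
carrying equal sites. The expected number of such sets is at most
\[
\sum_{1\le j\le N^{6/7}}\binom Mj\Bigl(\frac{pj}{N}\Bigr)^{pj/2}
\le\sum_{1\le j\le N^{6/7}}\Bigl[O(1)\,(j/N)^{p/2-1}\Bigr]^j=o(1),
\]
because $p\ge3$. This completes the proof of (a).

\medskip
We turn to the clusters, assuming from now on that $\gamma<\gamma_s$ and
$\gamma\ne\gamma_d$. Let $K=\ker A$, and let $K_s$ be the span of the vectors of
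$K$ with at most $s$ ones. The $s$-clusters are translates of $K_s$, so
$\log_2\mathcal N_s=\dim K/K_s$ whenever a solution exists.

The degree of a site is the number of slots it occupies, and two sites are
adjacent if they share a plaquette. A round of leaf removal deletes all the
plaquettes that contain a site of current degree one. Let $G_\ell$ be the
hypergraph left after a fixed number $\ell\ge1$ of rounds. Let $L$ be its number
of slots and $n_d$ its number of sites of degree $d$. Call a site \emph{active}
if it has positive degree in $G_\ell$, and let $K'$ be the kernel of the
equations of $G_\ell$ on the active sites.

For each deleted plaquette choose a site that caused its deletion, its
\emph{pivot}. Sites that are neither active nor pivots are \emph{free}. Apart
from its own pivot, a deleted plaquette contains only pivots of later rounds. So
the deleted equations can be solved for their pivots, going backwards through
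the $\ell$ rounds. Consequently \emph{a vector of $K'$, together with any values
on the free sites, extends uniquely and linearly to a vector of $K$. The support
of the extension lies within distance $\ell$ of the original support.}

The degrees in $G_\ell$ come from the standard tree computation. For any fixed
radius, the empirical law of the neighbourhoods of the sites converges in
probability to that of a random tree. In this tree each site has a Poisson
number of child plaquettes, of mean $p\gamma$, each with $p-1$ new sites. Put
\[
r_0=1,\qquad \mu_i=p\gamma r_i^{p-1},\qquad r_{i+1}=1-e^{-\mu_i},
\]
so that $r_i\downarrow r$ and $\mu_i\downarrow\mu$. Let $X_i$ count the
plaquettes at the root that survive $i$ rounds when the root is not allowed to
cause deletions. Such a plaquette survives $i+1$ rounds exactly when each of its
other sites has a child plaquette that survives $i$ rounds in the same sense. By
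induction $X_i$ is Poisson with mean $\mu_i$, and $X_{i-1}-X_i$ is an
independent Poisson variable. The degree of the root in $G_\ell$ is $X_\ell$ if
$X_{\ell-1}\ge2$, and zero otherwise. Hence, in probability,
\begin{equation}
\frac{n_1}{N}\to\mu_\ell(r_\ell-r_{\ell+1}),\qquad
\frac{n_d}{N}\to e^{-\mu_\ell}\frac{\mu_\ell^d}{d!}\quad(d\ge2),\qquad
\frac LN\to\mu_\ell r_\ell .
\label{deg}
\end{equation}
The original degrees are binomial, with all exponential moments bounded in $N$.
So these limits may be summed against $d$ or $z^d$, for any fixed $z$.

By (a), w.h.p.\ $\dim K'=\sum_{d\ge1}n_d-L/p$. Thus $N^{-1}\dim K'$ converges in
probability to a constant $\sigma_\ell$, and
\begin{equation}
\lim_{\ell\to\infty}\sigma_\ell=1-e^{-\mu}(1+\mu)-\mu r/p=\Sigma(\gamma)/\ln2 .
\label{dim}
\end{equation}

It remains to understand the short vectors of $K'$. A \emph{flip} is a nonempty
set of active sites that is connected in $G_\ell$ and whose indicator lies in
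$K'$. The \emph{weight} of a set of sites is its total degree in $G_\ell$. The
support of any vector of $K'$ is a disjoint union of flips, namely its connected
components. Let $Z_w$ be the number of flips of weight $w$. Write $\E'$ for
expectation given the deleted plaquettes and the degree of every site in
$G_\ell$.

\medskip\noindent\textbf{Lemma 2.} \emph{For $y,z,\rho>0$ put}
\[
P=\sum_{d\ge1}n_dz^d,\qquad Q=\frac Lp\sum_{j=2}^p\binom pj y^j,\qquad
R=\rho Lyz .
\]
\emph{If $P+Q\le R$ and $1\le w\le\min(L,R-1)$, then}
\begin{equation}
\E'Z_w\le\frac{R\,(\rho L)^w}{L(L-1)\cdots(L-w+1)} .
\label{count}
\end{equation}

\noindent\emph{Proof.} Active sites have degree at least two at the start of
each of the $\ell$ rounds. Permuting the contents of the $L$ remaining slots
therefore changes neither the deletions nor the degrees in any round. So all
arrangements are conditionally equally likely, and a given set of weight $w$
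occupies a uniform $w$-subset of the slots.

Suppose a flip of weight $w$ has $j$ sites and meets $k$ plaquettes. It occupies
at least two slots in each of them. Its incidence graph is connected and has $w$
edges, so $j+k\le w+1$. There are at most $z^{-w}P^j/j!$ choices for the sites
and at most $y^{-w}Q^k/k!$ choices for the slots. Grouping terms by $n=j+k$,
\[
\E'Z_w\le(yz)^{-w}\binom Lw^{-1}\sum_{n=1}^{w+1}\frac{R^n}{n!}.
\]
As $R\ge w+1$, the last term is the largest, and the sum is at most
$R^{w+1}/w!$. This is (\ref{count}).\hfill$\square$\medskip

For $\gamma<\gamma_d$ take $y=9$, $z=10^p$ and $\rho=1/3$. Each of $n_1z$ and $Q$
is at most $Lyz/9$. By (\ref{deg}), $L^{-1}\sum_{d\ge2}n_dz^d$ converges to a
limit which is $O(\mu_\ell/r_\ell)=O(r_\ell^{p-2})$, and $r_\ell\to0$. So for a
large fixed $\ell$ we have $P+Q\le R$ w.h.p., and also $R\ge L+1$. The
denominator in (\ref{count}) is at least $(L!)^{w/L}\ge(L/e)^w$. Therefore
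\begin{equation}
\E'Z_w\le O(N)\,(e/3)^w\qquad\text{for all }w .
\label{below}
\end{equation}

For $\gamma>\gamma_d$ use (\ref{stable}) to fix $\rho$ with
$(1+\lambda)/2<\rho<1$. Take $y$ small and $z=(p-1)y$. W.h.p.\ $L\ge\mu rN/2$, and
then
\[
\frac{P+Q}{Lyz}\le\frac{n_1}{Ly}+\frac{(p-1)n_2}{L}+\frac12+O(y).
\]
By (\ref{deg}), as $N\to\infty$ and then $\ell\to\infty$, the first term tends to
zero and the second to $\lambda/2$. So $P+Q\le R$ w.h.p., for every small enough
$y$ and every $\ell\ge\ell_0(y)$. Choose $\eta=\eta(y)>0$ so small that
$w\le\eta N$ implies $w+1\le R$ and $L-w\ge\sqrt\rho\,L$. Then w.h.p.
\begin{equation}
\E'Z_w\le O(y^2N)\,\rho^{w/2}\qquad\text{for all }w\le\eta N .
\label{above}
\end{equation}
The implied constants in the last two displays depend only on $p$ and $\gamma$.

Summing (\ref{below}) or (\ref{above}) over $w>C_1\ln N$, with $C_1$ large, we
find that w.h.p.\ \emph{every flip has weight at most $C_1\ln N$ or, only when
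$\gamma>\gamma_d$, more than $\eta N$.}

To convert weights into Hamming distances we need two routine properties of the
original hypergraph. First, the sum of the squared degrees is $O(N)$ w.h.p., by
the local convergence used above. By Cauchy--Schwarz there is then a $\delta>0$
such that any $\delta N$ sites have total degree at most $\eta N$.

Second, w.h.p.\ every connected set of $j$ sites has total degree $O(j+\ln N)$.
Indeed, such a set is spanned by a tree of the incidence graph with $k<j$
plaquettes. Choosing the shape, the labels and the slots, the expected number of
these trees is at most
\[
\sum_{k<j}4^{j+k}N^jM^k(p/N)^{j+k-1}\le Ne^{O(j)} .
\]
Given the tree, the number $Y$ of further slots occupied by its sites is
binomial with mean $O(j)$, so $\E e^Y\le e^{O(j)}$. Markov's inequality and a
union bound exclude $Y>C_2(j+\ln N)$ for all $j$ at once, if $C_2$ is large.
Applying this property $\ell$ times, every connected set of $O(\ln N)$ sites has
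$O(\ln N)$ sites within distance $\ell$.

We can now prove (b). Fix one admissible choice of $y$ and $\ell$. By the second
property, there is a $C$ such that the extensions of single free sites, and of
flips of weight at most $C_1\ln N$, all have at most $C\ln N$ ones. For
$\gamma<\gamma_d$ these extensions span $K$. So $K_{C\ln N}=K$, and any $\delta$
will do. For $\gamma>\gamma_d$, take a vector of $K$ with at most $\delta N$
ones. By the first property its active part splits into flips of weight at most
$\eta N$, hence at most $C_1\ln N$. The vector is the sum of the extensions of
these flips and of its free sites. Thus $K_{\delta N}=K_{C\ln N}$, which proves
(b).

For the upper bound in (c), fix any $\ell$. The extensions of single free sites
form a basis for the kernel of the restriction map $K\to K'$. Since
$s\to\infty$, local convergence shows that only $o(N)$ sites, in probability,
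have more than $s$ sites within distance $\ell$. So all but $o(N)$ of these
basis vectors lie in $K_s$, and
\[
\dim K/K_s\le\dim K'+o(N).
\]
By (\ref{dim}) this is the desired upper bound. It settles the case
$\gamma<\gamma_d$, where $\Sigma=0$.

For the lower bound let $\gamma>\gamma_d$. Keep $C$ and $\delta$ from (b), but
take a new, arbitrarily small $y$ and any $\ell\ge\ell_0(y)$, with corresponding
constants $\eta'$ and $\delta'$. W.h.p.\ $K_s\subseteq K_{C\ln N}\subseteq
K_{\delta'N}$. The image of $K_s$ in $K'$ therefore lies in the span of the flips
of weight at most $\eta'N$. By (\ref{above}) and Markov's inequality, there are
at most $yN$ such flips with probability $1-O(y)-o(1)$. The restriction map is
onto, so on this event
\[
\dim K/K_s\ge\dim K'-yN .
\]
Letting $N\to\infty$, then $\ell\to\infty$ and then $y\to0$ proves (c), and with
it the theorem.

\medskip
In summary, the static point comes from a comparison of two rates. A pin is
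redundant with probability $x$ and a plaquette with probability close to $x^p$,
and convexity turns this into the rank formula (\ref{rank}). The dynamical point
and the configurational entropy are then visible after boundedly many rounds of
leaf removal, because the remaining system has few small connected flips and
none of intermediate size. The argument does not describe the critical windows
around $\gamma_d$ and $\gamma_s$.

\end{document}
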